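# A Sharp Threshold for the Loss of Uniform Last-Iterate Convergence in a Self-Adaptive Halpern Subgradient Extragradient Method for Split Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huy, Hien and Anh proved that a Halpern subgradient extragradient method with two self-adaptive step sizes converges strongly for the split variational inequality problem. For a constant coupling parameter, we determine when the residual of its last iterate admits a dimension-free rate. We consider monotone problems with prescribed bounds on the Lipschitz constants, the norm of the linear operator and the initial distance to a solution, and we allow any anchoring weights that tend to zero. The worst-case residual after $N$ iterations tends to zero if and only if both initial step sizes are so small that the adaptive rule can never change them. Otherwise it exceeds a positive constant for infinitely many $N$, and for all large $N$ if the weights are nonincreasing. The examples depend on $N$ and have dimension at most $2\log_2N$. Uniform convergence on the same class is restored, without knowledge of the Lipschitz constants, by always reducing both step sizes by a common factor.

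**Keywords** Split variational inequality problem · Halpern subgradient extragradient method · Self-adaptive step size · Last iterate · Lower bound

**Mathematics Subject Classification (2020)** 47J20 · 47H05 · 65K15

## 1 Introduction

Consider nonempty closed convex sets $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$ in real Hilbert spaces, mappings $F_i:\mathcal H_i\to\mathcal H_i$, and a bounded linear operator $A:\mathcal H_1\to\mathcal H_2$. The split variational inequality problem (SVIP) of Censor, Gibali and Reich [4] asks for $x^*\in C$ with $Ax^*\in Q$ and

$$\langle F_1(x^*),x-x^*\rangle\ge0\quad\forall x\in C,\qquad \langle F_2(Ax^*),y-Ax^*\rangle\ge0\quad\forall y\in Q .$$

Its solution set is denoted by $\Omega$.

Building on the subgradient extragradient method [3] and its Halpern version [11], Huy, Hien and Anh [9] proposed the iteration

$$\begin{cases}
u^n=Ax^n,\quad v^n=P_Q(u^n-\mu_nF_2(u^n)),\quad w^n=P_{Q_n}(u^n-\mu_nF_2(v^n)),\\
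y^n=x^n+\delta A^*(w^n-u^n),\\
z^n=P_C(y^n-\lambda_nF_1(y^n)),\quad t^n=P_{C_n}(y^n-\lambda_nF_1(z^n)),\\
x^{n+1}=\alpha_nx^0+(1-\alpha_n)t^n,
\end{cases}\tag{1}$$

where

$$\begin{aligned}
Q_n&=\{\omega:\langle u^n-\mu_nF_2(u^n)-v^n,\omega-v^n\rangle\le0\},\\
C_n&=\{\omega:\langle y^n-\lambda_nF_1(y^n)-z^n,\omega-z^n\rangle\le0\}.
\end{aligned}$$

They allow the coupling parameter $\delta$ to depend on $n$. We keep it constant throughout. Each step size follows its own rule, of the kind used by Yang, Liu and Liu [16] for one operator:

$$\mu_{n+1}=\min\Big\{\mu_n,\frac{\mu\|u^n-v^n\|}{\|F_2(u^n)-F_2(v^n)\|}\Big\},\qquad
\lambda_{n+1}=\min\Big\{\lambda_n,\frac{\lambda\|y^n-z^n\|}{\|F_1(y^n)-F_1(z^n)\|}\Big\}.\tag{2}$$

Here $\lambda,\mu\in(0,1)$, and a quotient with zero denominator is read as $+\infty$. Suppose that $F_1,F_2$ are monotone and Lipschitz, $\Omega\ne\emptyset$, $0<\delta<1/(\|A\|^2+1)$, and $\{\alpha_n\}\subset(0,1)$ satisfies $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then $x^n\to P_\Omega(x^0)$ for all initial step sizes $\lambda_0,\mu_0>0$ [9, Theorem 1 and Remark 2].

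We ask whether this theorem can be given a rate. The mappings $F_1=\varepsilon I$ already exclude a uniform rate for the distance to $\Omega$, so we use the natural residual

$$r(x)=\|x-P_C(x-\lambda_0F_1(x))\|+\|Ax-P_Q(Ax-\mu_0F_2(Ax))\|,$$

which vanishes exactly on $\Omega$.

For one monotone Lipschitz operator, dimension-free residual bounds are well established. The last iterate of the extragradient method has residual $O(N^{-1/2})$, as shown by Gorbunov, Loizou and Gidel [7] without constraints and by Cai, Oikonomou and Zheng [1] with constraints. This matches the lower bound of Golowich et al. [6]. Anchoring gives $O(1/N)$, both for nonexpansive maps [12] and for suitable extragradient schemes [2, 17]. Shen and Kılınç-Karzan [14] obtained last-iterate rates for extragradient methods with adaptive step sizes.

We show that (1)–(2) behaves differently. Let $R_N$ be the supremum of $r(x^N)$ over monotone problems in which $F_i$ is $L_i$-Lipschitz, $\|A\|\le a$, and some solution is within distance one of $x^0$. For constant $\delta\in(0,1/(a^2+1))$ and any weights $\alpha_n\to0$, we prove that

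$$R_N\to0\quad\Longleftrightarrow\quad\lambda_0L_1\le\lambda\ \text{ and }\ \mu_0L_2\le\mu .$$

The conditions on the right say that (2) is never active. Thus, as soon as adaptation is possible, there is no dimension-free last-iterate rate, however slow. The cause is the drift of the ratio $\lambda_n/\mu_n$: convergence is uniform on the same class if this ratio changes only a bounded number of times, and also if one of the two mappings is zero.

Our example passes a vector along an orthonormal system with summable losses. That device is familiar from the counterexamples of Hundal [8] and of Kopecká and Müller [10] on products of projections. Here the transfers become faster and faster, and each is started by the rule (2) itself. The positive result uses the view of an extragradient step as an inexact resolvent, due to Solodov and Svaiter [15].

Section 2 shows how the output of (2) can be prescribed. Section 3 proves the lower bound, and Section 4 proves the converse and gives the modified rule.

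## 2 Preliminaries

We fix $\lambda,\mu\in(0,1)$, positive numbers $\lambda_0,\mu_0,L_1,L_2,a$, a number $\delta\in(0,1/(a^2+1))$, and weights $\alpha_n\in[0,1)$ with $\alpha_n\to0$. We put $h=\delta a^2\in(0,1)$ and $b_+=\max\{b,0\}$.

**Definition 1** The class $\mathcal P$ consists of all SVIPs, together with a starting point $x^0$, such that $F_i$ is monotone and $L_i$-Lipschitz on $\mathcal H_i$, $\|A\|\le a$, and $\|x^0-x^*\|\le1$ for some $x^*\in\Omega$. We set $R_N=\sup_{\mathcal P}r(x^N)$, where $x^N$ is generated by (1)–(2).

Replacing $F_1,F_2$ by $\lambda_0F_1,\mu_0F_2$, and rescaling the step sizes and Lipschitz bounds accordingly, changes neither the iterates nor $r$. **In the lemmas and in all proofs we therefore take $\lambda_0=\mu_0=1$.**

**Lemma 1** ([5, 13]) *Let $F$ be monotone and Lipschitz on a Hilbert space, and let $N_C$ be the normal cone mapping of a nonempty closed convex set $C$.*

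(i) *$F+N_C$ is maximal monotone.*

(ii) *The function $e(x,s)=\|x-P_C(x-sF(x))\|$ satisfies $s\,e(x,1)\le e(x,s)\le e(x,1)$ for $0<s\le1$. Also, $e(x,1)\le\|b\|$ for every $b\in F(x)+N_C(x)$.*

In the rest of this section, $V$ is a Euclidean space and $D$ is a symmetric positive definite operator on $V$.

**Definition 2** A function $f:V\setminus\{0\}\to\mathbb R$ is *$\varepsilon$-small* if $|f|\le\varepsilon$ and

$$|f(x)-f(x')|\min\{\|Dx\|,\|Dx'\|\}\le\varepsilon\|D(x-x')\|\qquad\forall x,x'\ne0 .$$

**Lemma 2** *Let $G:V\to V$ be linear, with $\frac b2\|Dx\|\le\|Gx\|\le2b\|Dx\|$ for some $b>0$ and all $x$.*

(i) *If $E$ is linear and $\|Ex\|\le\varepsilon\|Gx\|$ for all $x$, then $f(x)=\|Ex\|/\|Gx\|$ is $8\varepsilon$-small.*

(ii) *If $f$ is $\varepsilon$-small, then the map $Gx\mapsto f(x)Gx$, extended by $0\mapsto0$, is $5\varepsilon$-Lipschitz.*

*Proof* For (i), we have $|f|\le\varepsilon$ and

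$$|f(x)-f(x')|\le\varepsilon\Big\|\frac{Gx}{\|Gx\|}-\frac{Gx'}{\|Gx'\|}\Big\|\le\frac{2\varepsilon\|G(x-x')\|}{\|Gx\|}\le\frac{8\varepsilon\|D(x-x')\|}{\|Dx\|}.$$

For (ii), the case $x'=0$ is clear. If $0<\|Dx'\|\le\|Dx\|$, then

$$\|f(x)Gx-f(x')Gx'\|\le\varepsilon\|G(x-x')\|+2b|f(x)-f(x')|\|Dx'\|\le5\varepsilon\|G(x-x')\|.\qquad\square$$

For a skew operator $P$ on $V$, write

$$X(P,s)=I-hsP+h^2s^2P^2,\qquad Y(P,s)=I-hsP-hs^2D^2 .$$

The next lemma makes one step size follow a prescribed function $\phi$ of the iterate while the other stays constant.

**Lemma 3** *Suppose that* (I) *$L_2>\mu$ or* (II) *$L_1>\lambda$. There is $\eta\in(0,1/10]$, depending only on $\lambda,\mu,L_1,L_2$, with the following property. Let $K,M$ be skew operators on $V$ such that*

$$\|D\|\le\eta,\qquad\|Kx\|\le\eta\|Dx\|,\qquad\|Mx\|\le\eta\|Dx\|\qquad\forall x\in V.\tag{3}$$

*Let $\phi:V\to[0,\eta]$ be continuous and $\eta$-small, with $\phi(0)=0$. Take*

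$$\mathcal H_1=\mathcal H_2=Q=V\times V,\qquad C=V\times\{0\},\qquad A=aI,$$

*and identify $C$ with $V$. Then there are monotone $L_i$-Lipschitz mappings $F_i$ such that $\Omega=\{0\}$, $r(x)\ge a\|Dx\|$ on $V$, and the iterates of* (1)–(2) *started at $x^0\in V$ satisfy*

$$x^{n+1}=\alpha_nx^0+(1-\alpha_n)T_{\sigma_n}x^n,\qquad\sigma_{n+1}=\sigma_n+\gamma_n\big(\phi(\xi^n)-\sigma_n\big)_+,\tag{4}$$

*with $\sigma_0=0$ and $\gamma_n\in[\frac12,1]$. Here*

- *in case* (I), *$\sigma_n=1-\mu_n$, $\xi^n=\mu_nx^n$ and $T_\sigma=X(K,1)\,Y(M,1-\sigma)$;*
- *in case* (II), *$\sigma_n=1-\lambda_n$, $\xi^n=x^n$ and $T_\sigma=X(M,1-\sigma)\,Y(K,1)$.*

*If $\phi$ is jointly continuous in $x$ and a parameter $\vartheta$, then $x^n$ and $\sigma_n$ are continuous in $\vartheta$.*

*Proof* Constants in $O(\eta)$ depend only on $\lambda$ and $\mu$, and $\eta$ is taken sufficiently small. Let $P=M$ in case (I) and $P=K$ in case (II), and put $B=(D^2+P^2)^{1/2}$. By (3), $B$ is well defined and invertible, and

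$$\|Bx\|^2+\|Px\|^2=\|Dx\|^2 .$$

The operator $S(x,\omega)=(Px+B\omega,-Bx)$ is skew and has norm at most $2\eta$. We compute one iteration from $x^n=x\in V\setminus\{0\}$.

*Case* (I). Define $f_1(\xi)=\|D^2\xi\|/\|B\xi\|$, $f_2(\xi)=\|M\xi\|/\|B\xi\|$ and

$$\ell=\Big(\frac{\mu^2(1+f_2^2)}{(1-\phi)^2}-f_1^2\Big)^{1/2},\qquad\psi(B\xi)=\ell(\xi)B\xi-BM\xi,\qquad\psi(0)=0 .$$

The function $\ell$ depends smoothly on $(\phi,f_1,f_2)$ near the origin, where its value is $\mu$. By Lemma 2, $\ell-\mu$ is $O(\eta)$-small and $\psi-\mu I$ is $O(\eta)$-Lipschitz. Hence

$$F(x,\omega)=S(x,\omega)+(0,\psi(\omega))$$

is monotone, with Lipschitz constant $\mu+O(\eta)\le L_2$. Set $F_2(p)=aF(p/a)$ and $F_1(x,\omega)=(hKx,0)$. Since $\|F_1\|\le\min\{L_1,\lambda\}$, we have $\lambda_n\equiv1$.

Put $s=\mu_n$, $u=(x,0)$ and $v=u-sF(u)=(x-sMx,sBx)$, so that $u^n=au$ and $v^n=av$. With $\xi=sx$, direct substitution gives

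$$F(v)-F(u)=(D^2\xi,\ \ell(\xi)B\xi),\qquad\|u-v\|^2=(1+f_2(\xi)^2)\|B\xi\|^2 .$$

The first quotient in (2) therefore equals $1-\phi(\xi)$. This is the second equation in (4), with $\gamma_n=1$.

As $Q_n=\mathcal H_2$, we have $y^n=u-hsF(v)=(Y(M,s)x,\omega)$ for some $\omega$. The set $C_n$ is $\{(x',\omega'):\langle\omega,\omega'\rangle\le0\}$. Hence $t^n=(X(K,1)Y(M,s)x,0)$.

*Case* (II). Set $F_2=S$. Since $\|S\|\le\min\{L_2,\mu\}$, we have $\mu_n\equiv1$. Then

$$y^n=(Yx,Gx),\qquad\text{where } Y=Y(K,1),\quad G=hB(I-K).$$

The operator $G$ satisfies the hypothesis of Lemma 2 with $b=h$. Define

$$f_1(x)=\frac{\|h^2M^2Yx\|}{\|Gx\|},\qquad f_2(x)=\frac{\|hMYx\|}{\|Gx\|}.$$

Since $\|DYx\|\le2\|Dx\|$, we have $f_2\le4\eta$ and $f_1\le\eta^2f_2$. Put

$$\ell=\Big(\frac{\lambda^2}{(1-\phi)^2}+\lambda^2f_2^2-(1-\phi)^2f_1^2\Big)^{1/2},\qquad\psi(Gx)=\ell(x)Gx,\qquad\psi(0)=0,$$

and $F_1(x,\omega)=(hMx,\psi(\omega))$. As before, $\ell-\lambda$ is $O(\eta)$-small. So $\ell<1$, and $F_1$ is monotone and $L_1$-Lipschitz.

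With $s=\lambda_n$, we get $z^n=(Yx-hsMYx,0)$. The normal vector defining $C_n$ is $(0,(1-s\ell(x))Gx)$, a positive multiple of $(0,Gx)$. Projecting $y^n-sF_1(z^n)=(X(M,s)Yx,Gx)$ onto $C_n$ gives $t^n=(X(M,s)Yx,0)$.

The second quotient in (2) equals

$$\Theta(s)=\lambda\Big(\frac{1+s^2f_2^2}{\ell^2+s^2f_1^2}\Big)^{1/2},$$

with all functions evaluated at $x$. By the choice of $\ell$, the number $\bar s=1-\phi(x)$ is a fixed point of $\Theta$. Since $f_1\le\ell f_2$, we have $0\le\Theta'\le f_2^2\Theta\le\frac12$ on $[0,1]$. Thus $\Theta(s)\ge s$ for $s\le\bar s$, while $\bar s\le\Theta(s)\le(s+\bar s)/2$ for $s>\bar s$. This proves (4).

In both cases $F_i(0)=0$ and $\|F_2(Ax)\|=a\|Dx\|$ on $V$, which gives the assertions about $\Omega$ and $r$. If $x^n=0$, then (4) holds because $\phi(0)=0$. The formulas for $\sigma_{n+1}$ are continuous in $(x^n,\sigma_n,\vartheta)$ when $x^n\ne0$. Continuity at $x^n=0$ follows from $\sigma_n\le\sigma_{n+1}\le\max\{\sigma_n,\phi(\xi^n)\}$. $\square$

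## 3 The Construction and the Lower Bound

Define

$$S_0=0,\qquad S_{n+1}=(1-\alpha_n)(S_n+1),$$

and call $N$ a *record index* if $S_N\ge S_n$ for all $n\le N$. For $m\le n$ we have

$$m\prod_{k=n-m}^{n-1}(1-\alpha_k)\le S_n\le n .$$

Hence $S_n\to\infty$, and there are infinitely many record indices. If $\{\alpha_n\}$ is nonincreasing, then $\{S_n\}$ is nondecreasing by induction, and every index is a record index.

**Theorem 1** *With the parameters fixed in Section 2, suppose that $\lambda_0L_1>\lambda$ or $\mu_0L_2>\mu$. There is $c_*>0$, independent of $\{\alpha_n\}$, such that*

$$R_N\ge c_*$$

*for every sufficiently large record index $N$. In particular, this holds for infinitely many $N$, and for all large $N$ if $\{\alpha_n\}$ is nonincreasing. For each such $N$, the bound is witnessed by a problem with a unique solution in spaces of dimension at most $2\log_2N$.*

The idea is as follows. The mappings $F_1$ and $F_2$ rotate each plane $\operatorname{span}\{e_j,e_{j-1}\}$ in opposite directions, and the two rotations cancel to first order at one value of the step size. When the iterate is near $e_j$, a tiny reduction of the step size destroys this balance and establishes it in the next plane. The iterate then turns to $e_{j-1}$, where the residual is much larger, and loses almost none of its norm.

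*Proof* Take $\eta$ from Lemma 3, and put $\tau_j=1/j!$. The symbol $\tilde O(\tau_j^p)$ denotes a quantity of modulus at most $\Gamma j^\Gamma\tau_j^p$, where $\Gamma$ depends only on $h$ and $\eta$. Shifting the index $j$ by a bounded amount does not affect such an estimate. We fix $j_0\ge25$, depending only on $h$ and $\eta$, so large that the finitely many asymptotic comparisons below hold for all $j\ge j_0$.

**Step 1** The example.

Let $N$ be a record index, and let $J$ be the largest integer with $\tau_J^{-21/4}\le S_N$. For large $N$ we have $J\ge j_0+2$. Moreover $J\le\log_2N$ and

$$S_n=\tilde O(\tau_J^{-21/4})\qquad(n\le N).\tag{5}$$

Put $N_0=N-\tau_J^{-5}$, so that $N_0\ge\tau_J^{-5}$. Since

$$S_N\le\tau_J^{-5}+S_{N_0}\prod_{n=N_0}^{N-1}(1-\alpha_n)$$

and $S_{N_0}\le S_N$, the product is at least $1-\tau_J^{1/4}$. We may set $\alpha_n=0$ for $n\ge N$, as this does not affect the run up to time $N$. Then

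$$\sum_{n\ge N_0}\alpha_n\le2\tau_J^{1/4}.\tag{6}$$

Let $V$ have the orthonormal basis $e_{j_0},\dots,e_J$, with coordinates $x_j$, and take $x^0=e_J$. Put $c_j=\tau_j^2$ for $j_0\le j<J$, and $c_J=0$. With $E_jx=x_je_{j-1}-x_{j-1}e_j$, define

$$De_j=\tau_j^3e_j,\qquad M=\frac\eta2\sum_{j=j_0+1}^J\tau_j^3E_j,\qquad K=-\frac\eta2\sum_{j=j_0+1}^J(1-c_j)\tau_j^3E_j .$$

Condition (3) holds because $\tau_j\le\tau_{j-1}$ and $j_0$ is large.

Let $\vartheta\in[-1,2\tau_J^{1/2}]$ be a parameter, to be chosen in Step 5. Put $p_j(x)=(x_{j+1})_+$ for $j<J$, and $p_J(x)=(\vartheta-x_{J-1})_+$. For $j_0<j\le J$, define

$$\phi_j(x)=\Big[c_{j-1}-c_{j-1}\tau_j^{-1/2}\big((\tfrac34-x_j)_++p_j(x)\big)-\big(\|Dx\|-2c_{j-1}\big)_+\Big]_+ ,$$

and let $\phi=\max_j\phi_j$. Two properties will be used repeatedly.

- **(P1)** $0\le\phi_j\le c_{j-1}$, and $\phi_j(x)=0$ if $x_j\le\frac12$ or $p_j(x)\ge\tau_j^{1/2}$.
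- **(P2)** $\phi_j(x)=c_{j-1}$ if $x_j\ge\frac34$, $p_j(x)=0$ and $\|Dx\|\le2c_{j-1}$.

The function $\phi_j$ vanishes when $\|Dx\|\ge3c_{j-1}$. Its Lipschitz constant in the norm $\|D\cdot\|$ is at most $1+2c_{j-1}\tau_j^{-1/2}\tau_{j+1}^{-3}$. The product of this constant and $3c_{j-1}$ is $\tilde O(\tau_j^{1/2})$, hence at most $\eta$. So every $\phi_j$ is $\eta$-small, and so is $\phi$.

Lemma 3 now gives a problem in $\mathcal P$ whose iterates obey (4). Note that $\{\sigma_n\}\subset[0,\eta]$ is nondecreasing, and that $\xi^n$ is $x^n$ multiplied by a number in $[0.9,1]$.

**Step 2** We derive the basic estimates for $T_\sigma$ and show that

$$\|x^n\|\le1,\qquad\|Dx^n\|\le\sigma_n+\tau_J^2\qquad\forall n\ge0.\tag{7}$$

For $P\in\{K,M\}$ and $s\in[0.9,1]$, skewness and (3) give

$$\begin{aligned}
\|X(P,s)x\|^2&=\|x\|^2-\|hsPx\|^2+\|(hsP)^2x\|^2\le\|x\|^2,\\
\|Y(P,s)x\|^2&\le\|x\|^2-hs^2(2-4\eta^2)\|Dx\|^2\le\|x\|^2-h\|Dx\|^2 .
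\end{aligned}$$

Using also $\|DY(K,1)x\|\le2\|Dx\|$, we obtain in both cases of Lemma 3, for $\sigma,\sigma'\in[0,\eta]$,

$$\|T_\sigma x\|^2\le\|x\|^2-h\|Dx\|^2,\qquad\|(T_\sigma-T_{\sigma'})x\|\le\tfrac h2|\sigma-\sigma'|\,\|Dx\|.\tag{8}$$

In particular, $\|x^n\|\le1$ and $\|x^{n+1}-T_{\sigma_n}x^n\|\le2\alpha_n$.

Expanding the product that defines $T_\sigma$ gives

$$T_\sigma=I+\sum_{j=j_0+1}^Jg_j(\sigma)E_j+Z_\sigma,\qquad g_j(\sigma)=\frac{h\eta}2(\sigma-c_j)\tau_j^3 .$$

The remainder $Z_\sigma$ is a sum of six products of two to four of the matrices $D,K,M$, with coefficients bounded by one. These matrices are tridiagonal, and their entries in row or column $j$ have modulus at most $\tau_j^3$. So row $j$ and column $j$ of $Z_\sigma$ have norm $\tilde O(\tau_j^6)$. With $g_{j_0}=g_{J+1}=0$, it follows for $\|x\|\le1$ that

$$(T_\sigma x)_j=x_j+g_{j+1}(\sigma)x_{j+1}-g_j(\sigma)x_{j-1}+\tilde O(\tau_j^6).\tag{9}$$

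It also follows that

$$\|e_J-T_\sigma e_J\|\le\tfrac{h\eta}2\sigma\tau_J^3+\tilde O(\tau_J^6)\le\tfrac h2(\sigma+\tau_J^2)^2.\tag{10}$$

Define $\beta_n\ge0$ by $\beta_n^2=\frac2h\|x^n-T_{\sigma_n}x^n\|$. The first inequality in (8) gives $\|Dx^n\|\le\beta_n$. We prove $\beta_n\le\sigma_n+\tau_J^2$ by induction, the case $n=0$ being (10). By linearity,

$$(I-T_{\sigma_n})x^{n+1}=\alpha_n(I-T_{\sigma_n})e_J+(1-\alpha_n)T_{\sigma_n}(I-T_{\sigma_n})x^n .$$

Together with (8), (10) and the induction hypothesis, this yields

$$\beta_{n+1}^2\le(\sigma_n+\tau_J^2)^2+(\sigma_{n+1}-\sigma_n)\beta_{n+1}.$$

Hence $\beta_{n+1}\le\sigma_{n+1}+\tau_J^2$, and (7) is proved.

**Step 3** The transfer from $e_j$ to $e_{j-1}$.

Write $I_j=[c_{j-1}-\tau_j^3,\ c_{j-1}]$. Suppose that $j_0+2\le j\le J$, $n\ge N_0$, $\sigma_n\in I_j$ and $x^n_j\ge0.95$. Put $\zeta_k=x^k_j+\mathrm i\,x^k_{j-1}\in\mathbb C$. We claim that there is $n'$ with $n<n'\le n+\frac12\tau_j^{-5}$ such that

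$$\sigma_{n'}\in I_{j-1},\qquad x^{n'}_{j-1}\ge x^n_j-j^{-2},\qquad|\zeta_k|\ge0.9\quad(n\le k\le n').\tag{11}$$

Let $\nu=g_j(c_{j-1})$, so that $\frac{h\eta}4j^2\tau_j^5\le\nu\le j^2\tau_j^5$. For $\sigma\ge\min I_j$ we have $\sigma-c_j\ge\sigma/2$, and therefore

$$0\le g_{j+1}(\sigma)\le2j^{-3}g_j(\sigma).\tag{12}$$

Whenever $|\zeta_k|\ge0.9$, all other coordinates of $x^k$ are less than $\frac12$. By (P1), only $\phi_j$ and $\phi_{j-1}$ can then be nonzero at $\xi^k$.

*The rotation.* Let $m>n$ be the first index with $x_j^m\le2\tau_{j-1}^{1/2}$, or $m=\infty$ if there is none. We show by induction that

$$\sigma_k\in I_j,\qquad|\zeta_k-e^{\mathrm i\nu(k-n)}\zeta_n|\le5j^{-3}\qquad\big(n\le k\le\min\{m,n+2/\nu\}\big).\tag{13}$$

Suppose this holds up to some $k<m$. Then $|\zeta_k|\ge0.9$, and $\phi_{j-1}(\xi^k)=0$ by (P1). Thus $\phi(\xi^k)\le c_{j-1}$ and $\sigma_{k+1}\in I_j$. On $I_j$, both $g_{j-1}$ and $g_j-\nu$ are $\tilde O(\tau_j^6)$. So (9) and (12) give

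$$|\zeta_{k+1}-e^{\mathrm i\nu}\zeta_k|\le2j^{-3}\nu+\tilde O(\tau_j^6)+2\alpha_k .$$

By (6), the sum of these errors over at most $2/\nu$ steps is at most $4j^{-3}+\tilde O(\tau_j^{1/4})\le5j^{-3}$. This proves (13).

Since $|\arg\zeta_n|\le\arccos0.95<0.32$, the point $e^{\mathrm i\nu\lfloor2/\nu\rfloor}\zeta_n$ has real part below $-0.09$. Hence (13) forces $m\le n+2/\nu$. The last step before $m$ changes $x_j$ by $\tilde O(\tau_j^{1/4})$, so $x_j^m=\tilde O(\tau_j^{1/4})$. Consequently $|x^m_{j-1}|\ge x_j^n-6j^{-3}>0.9$. The argument of $e^{\mathrm i\nu(m-n)}\zeta_n$ lies in $[-0.32,2.32]$, so $x_{j-1}^m\ge-0.33$. Therefore

$$x^m_{j-1}\ge x^n_j-6j^{-3}.$$

*The reduction of the step size.* Put $\Delta=\lceil\tau_j^{1/5}/\nu\rceil$ and $n'=m+2\Delta$. Then $n'-n\le3/\nu\le\frac12\tau_j^{-5}$. As long as $\sigma_k\le c_{j-2}$, formula (9) gives

$$|\zeta_{k+1}-\zeta_k|\le\tilde O(\tau_j^5)+2\alpha_k .$$

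Over $2\Delta$ steps these bounds sum to $\tilde O(\tau_j^{1/5})\le j^{-3}$. As long as $|\zeta_k|\ge0.9$, we have $\phi(\xi^k)\le c_{j-2}$. Induction therefore shows that

$$\sigma_k\le c_{j-2},\qquad x_{j-1}^k\ge x_j^n-7j^{-3}\ge0.9\qquad(m\le k\le n').$$

For these $k$, we have $g_j(\sigma_k)\ge\nu-\tau_j^6$. By (9) and (12),

$$x_j^{k+1}-x_j^k\le-g_j(\sigma_k)(0.9-2j^{-3})+\tilde O(\tau_j^6)+2\alpha_k\le-\tfrac\nu2+2\alpha_k .$$

Thus, for $m+\Delta\le k\le n'$,

$$x_j^k\le2\tau_{j-1}^{1/2}-\tfrac12\tau_j^{1/5}+4\tau_j^{1/4}<0 .$$

Moreover $\|D\xi^k\|\le2c_{j-2}$ by (7). Property (P2) gives $\phi(\xi^k)=c_{j-2}$, so each of these steps at least halves $c_{j-2}-\sigma_k$. Hence $0\le c_{j-2}-\sigma_{n'}\le2^{-\Delta}\le\tau_{j-1}^3$. This proves (11).

Call $n$ a *launch time* if $n\ge N_0$, $\sigma_n\in I_J$ and $x_J^n\ge0.99$. Since $\sum_{j>j_0}j^{-2}\le0.04$, we can apply (11) successively for $j=J,\dots,j_0+2$, starting from any launch time $n_J$. We obtain times

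$$n_J<n_{J-1}<\dots<n_{j_0+1}\le n_J+\tau_J^{-5},\qquad\sigma_{n_j}\in I_j,\tag{14}$$

and the last transfer gives

$$\|Dx^k\|\ge0.9\,\tau_{j_0+2}^3\qquad(n_{j_0+2}\le k\le n_{j_0+1}).\tag{15}$$

**Step 4** The iterate waits near $e_J$ until the launch.

Put $\bar c=\min I_J$, and call an index $k$ *active* if $p_J(\xi^k)=0$. We claim that if $m\le N$ and $\sigma_m\le\bar c$, then

$$x_J^n\ge0.995\quad(n\le m),\qquad\text{and at most }3J^2\text{ indices }k<m\text{ are active}.\tag{16}$$

Suppose that $n<m$ and $x_J^k\ge0.995$ for all $k\le n$. By (P1), (P2) and (7), every active $k\le n$ at least halves $c_{J-1}-\sigma_k$. This difference starts below one and is still at least $\tau_J^3$ at time $m$. So there are at most $3\log_2(J!)\le3J^2$ active indices $k\le n$.

At an active index, (9) gives $(T_{\sigma_k}x^k)_J\ge x_J^k-\tilde O(\tau_J^5)$. At any other index, $x_{J-1}^k\le3\tau_J^{1/2}$. Since $g_J\ge0$, we then have $(T_{\sigma_k}x^k)_J\ge x_J^k-\tilde O(\tau_J^{11/2})$. Now

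$$1-x_J^{k+1}=(1-\alpha_k)\big(1-(T_{\sigma_k}x^k)_J\big).$$

Comparing with the recursion for $S_k$ and using (5), we find

$$1-x_J^{n+1}\le\tilde O(\tau_J^{11/2})S_{n+1}+3J^2\,\tilde O(\tau_J^5)=\tilde O(\tau_J^{1/4})\le0.005 .$$

This proves (16) by induction.

**Step 5** The choice of $\vartheta$.

If $\vartheta=-1$, every index is active. Since $N_0>3J^2$, claim (16) shows that $\sigma_{N_0}>\bar c$.

If $\vartheta=\vartheta_1:=2\tau_J^{1/2}$, then $\sigma_N=0$. Indeed, as long as $\sigma_n=0$ and $n\le N$, relations (4), (5), (8) and (10) give

$$\|x^n-e_J\|\le\|T_0e_J-e_J\|\,S_n=\tilde O(\tau_J^{3/4})<\tau_J^{1/2}.$$

By (P1), $\phi(\xi^n)=0$, and so $\sigma_{n+1}=0$.

Each $\sigma_n$ is continuous in $\vartheta$. Let $\vartheta_0$ be the largest parameter for which $\sigma_{N_0}=\bar c$. Then $\sigma_{N_0}\le\bar c$ throughout $[\vartheta_0,\vartheta_1]$. For $\vartheta=\vartheta_0$, claim (16) shows that $N_0$ is a launch time, and (14) gives $\sigma_N\ge\min I_{j_0+1}>c_{j_0}/2$. We can therefore choose $\vartheta\in(\vartheta_0,\vartheta_1)$ such that

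$$\sigma_N=c_{j_0}/2 .$$

For this parameter, let $m$ be the last index with $\sigma_m\le\bar c$. Then $N_0\le m<N$. By (16), (P1) and (9), we have $\sigma_{m+1}\in I_J$ and $x_J^{m+1}\ge0.99$. Thus $m+1$ is a launch time. The resulting times (14) satisfy

$$\sigma_{n_{j_0+2}}\le c_{j_0+1}<\sigma_N<\sigma_{n_{j_0+1}}.$$

Since $\{\sigma_n\}$ is nondecreasing, $n_{j_0+2}<N<n_{j_0+1}$. Lemma 3 and (15) yield

$$r(x^N)\ge0.9\,a\,\tau_{j_0+2}^3=:c_* .$$

Finally, $\dim\mathcal H_i\le2J\le2\log_2N$. $\square$

**Remark 1** The examples are monotone and finite-dimensional, so they also satisfy assumptions $(A_1)$–$(A_4)$ of [9]. Their initial residual is at most $(1+a)\tau_J^3$, which tends to zero as $N\to\infty$. The method therefore turns an arbitrarily small residual into one of fixed size. The constant $c_*$ obtained above is very small, and we have not tried to optimize it.

## 4 Uniform Convergence and a Modified Step Size Rule

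Let $\kappa\in(0,1]$. We call the step sizes in a run of (1) *$\kappa$-admissible* if they are nonincreasing, $\lambda_n\ge\kappa\lambda_0$, $\mu_n\ge\kappa\mu_0$, and

$$\mu_{n+1}\|F_2(u^n)-F_2(v^n)\|\le\mu\|u^n-v^n\|,\qquad\lambda_{n+1}\|F_1(y^n)-F_1(z^n)\|\le\lambda\|y^n-z^n\|$$

for all $n$. On $\mathcal P$, rule (2) produces such step sizes with

$$\kappa=\min\Big\{1,\frac{\lambda}{\lambda_0L_1},\frac{\mu}{\mu_0L_2}\Big\}.\tag{17}$$

**Theorem 2** *Fix the parameters of Section 2, a number $\kappa\in(0,1]$ and an integer $k\ge0$. There is a sequence $\varepsilon_N\to0$ such that $r(x^N)\le\varepsilon_N$ for every problem in $\mathcal P$ and every run of* (1) *with $\kappa$-admissible step sizes in which $\lambda_n/\mu_n$ changes at most $k$ times.*

*Proof* Constants in $\lesssim$ and $O(\cdot)$ depend only on $\lambda,\mu,L_1,L_2,a,\delta,\kappa$. Fix $x^*\in\Omega$ with $\|x^0-x^*\|\le1$. Put $\mathcal B_1=F_1+N_C$, $\mathcal B_2=F_2+N_Q$ and

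$$\rho_n^2=\delta\|u^n-v^n\|^2+\|y^n-z^n\|^2,\qquad\theta_n=\max\Big\{\frac{\mu\mu_n}{\mu_{n+1}},\frac{\lambda\lambda_n}{\lambda_{n+1}}\Big\}\le\frac1\kappa .$$

The normal vector defining $Q_n$ belongs to $N_Q(v^n)$, and $v^n=P_{Q_n}(u^n-\mu_nF_2(u^n))$. The analogous facts hold for $C_n$. Consequently

$$\begin{aligned}
u^n-w^n&\in\mu_n\mathcal B_2(v^n),&\|w^n-v^n\|&\le\theta_n\|u^n-v^n\|,\\
y^n-t^n&\in\lambda_n\mathcal B_1(z^n),&\|t^n-z^n\|&\le\theta_n\|y^n-z^n\|.
\end{aligned}\tag{18}$$

Both terms of $r$ are $O(1)$-Lipschitz, and $\|y^n-x^n\|\lesssim\|u^n-v^n\|$. So Lemma 1(ii) gives $r(x^n)\lesssim\rho_n\lesssim r(x^n)$.

Call $p$ an *$\varepsilon$-solution* if there are points $q_i$ and vectors $b_i\in\mathcal B_i(q_i)$ such that $\|q_1-p\|$, $\|q_2-Ap\|$, $\|b_1\|$ and $\|b_2\|$ are all at most $\varepsilon$. In that case $r(p)\lesssim\varepsilon$, again by Lemma 1(ii).

**Step 1** We have $\|x^n-x^*\|\lesssim1$. Moreover, if $p$ is an $\varepsilon$-solution with $\varepsilon\lesssim1$ and $\|p-x^*\|\lesssim1$, then

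$$\sum_{n=m}^N\rho_n^2\lesssim\|x^m-p\|^2+\sum_{n=m}^N(\varepsilon+\alpha_n).\tag{19}$$

Since $\delta\|A\|^2\le1$, every $p\in\mathcal H_1$ satisfies

$$\|y^n-p\|^2\le\|x^n-p\|^2+\delta\big(\|w^n-Ap\|^2-\|u^n-Ap\|^2\big).$$

Expanding the squares around $v^n$ and $z^n$ and using (18), we obtain

$$\begin{aligned}\|t^n-p\|^2\le{}&\|x^n-p\|^2-(1-\theta_n^2)\rho_n^2\\&-2\langle y^n-t^n,z^n-p\rangle-2\delta\langle u^n-w^n,v^n-Ap\rangle.\end{aligned}\tag{20}$$

Call $n$ *exceptional* if $\theta_n>\theta:=(1+\max\{\lambda,\mu\})/2$. At such an index one step size shrinks by a fixed factor, so there are only $O(1)$ exceptional indices.

For $p=x^*$, both inner products in (20) are nonnegative. Thus $\|t^n-x^*\|\le\|x^n-x^*\|$ at nonexceptional indices. At exceptional indices the same holds up to a constant factor, because $\rho_n\lesssim\|x^n-x^*\|$. Since $\|x^{n+1}-x^*\|\le\max\{1,\|t^n-x^*\|\}$, boundedness follows.

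For an $\varepsilon$-solution $p$, monotonicity, (18) and boundedness show that both inner products are at least $-O(\varepsilon)$. Also $\rho_n\lesssim\|x^n-p\|+\varepsilon$. Hence

$$\|x^{n+1}-p\|^2+(1-\theta^2)\rho_n^2\le\chi_n\|x^n-p\|^2+O(\varepsilon+\alpha_n),$$

where $\chi_n=1$ at nonexceptional indices and $1\le\chi_n\lesssim1$ otherwise. Dividing by $\chi_m\cdots\chi_n\lesssim1$ and summing gives (19).

**Step 2** If $l<m$ and $\lambda_n/\mu_n$ is constant for $l\le n<m$, then there is an $O((m-l)^{-1/4})$-solution $p$ with $\|p-x^*\|\lesssim1$ and

$$\|x^m-p\|^2\lesssim\sum_{n=l}^{m-1}(\rho_n^2+\alpha_n).\tag{21}$$

For $p\in\mathcal H_1$, Lemma 1(i) allows us to define

$$\bar b_2=Ap-(I+\mu_l\mathcal B_2)^{-1}(Ap),\qquad Up=(I+\lambda_l\mathcal B_1)^{-1}(p-\delta A^*\bar b_2),\qquad\bar b_1=p-\delta A^*\bar b_2-Up .$$

Write $H(p)=\|\bar b_1\|^2+\delta\|\bar b_2\|^2$, so that $\|p-Up\|^2\le2H(p)$.

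Take any $x$, any $b_1\in\lambda_l\mathcal B_1(z)$ and any $b_2\in\mu_l\mathcal B_2(v)$. Set

$$x'=x-b_1-\delta A^*b_2,\qquad f_1=z-x',\qquad f_2=v-Ax+b_2,$$

and let $d_i=b_i-\bar b_i$ and $d=d_1+\delta A^*d_2$. Then $x'-Up=x-p-d$, and monotonicity gives

$$\langle d_1,x-p-d+f_1\rangle+\delta\langle d_2,A(x-p)-d_2+f_2\rangle\ge0 .$$

Since $2\langle d_1,d\rangle\ge\|d\|^2+\|d_1\|^2-\delta\|d_2\|^2$, it follows that

$$\|x'-Up\|^2\le\|x-p\|^2+\|f_1\|^2+\delta\|f_2\|^2-\|d_1-f_1\|^2-\delta\|d_2-f_2\|^2.\tag{22}$$

The choice of $b_1,b_2$ that defines $Ux$ has $f_1=f_2=0$. So $U$ is nonexpansive, and taking $x=x^*$ gives

$$\|Up-x^*\|^2\le\|p-x^*\|^2-H(p).\tag{23}$$

Because the ratio is constant, $s_n:=\lambda_n/\lambda_l=\mu_n/\mu_l\in[\kappa,1]$ for $l\le n<m$. Define

$$p^l=x^l,\qquad p^{n+1}=(1-s_n)p^n+s_nUp^n .$$

By (23), $\|p^n-x^*\|\lesssim1$ and $\sum_{n=l}^{m-1}H(p^n)\lesssim1$. Nonexpansiveness makes $\|p^n-Up^n\|$ nonincreasing. Using (23) once more, we get

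$$H(p^m)\lesssim\|p^m-Up^m\|\lesssim(m-l)^{-1/2}.$$

Thus $p^m$ is an $O((m-l)^{-1/4})$-solution.

By (18), we may apply (22) with $p=p^n$, $x=x^n$, $z=z^n$, $v=v^n$ and

$$b_1=(y^n-t^n)/s_n,\qquad b_2=(u^n-w^n)/s_n .$$

Here $\|f_i\|\lesssim\rho_n$ and $t^n=(1-s_n)x^n+s_nx'$. Convexity of the squared norm and boundedness give

$$\|x^{n+1}-p^{n+1}\|^2\le\|x^n-p^n\|^2+O(\rho_n^2+\alpha_n).$$

Summation proves (21) with $p=p^m$.

**Step 3** We choose a suitable interval.

Fix an integer $q\ge k+2$, and let $m_i=q^{8^i}$ for $0\le i\le q$. Take $N\ge m_q$ so large that

$$\bar\alpha:=\sum_{n=N-m_q}^N\alpha_n\le1 .$$

By (19) with $p=x^*$, we have $\sum_{n=N-m_q}^N\rho_n^2\lesssim1$. The ratio $\lambda_n/\mu_n$ is constant on at least $q-k$ of the intervals $[N-m_{i+1},N-m_i)$, $0\le i<q$. On one of them, the sum of $\rho_n^2$ is $O(1/(q-k))$.

That interval has length at least $m_i^8/2$, so Step 2 supplies an $O(m_i^{-2})$-solution. Inserting it into (19), with $m=N-m_i$, gives

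$$r(x^N)^2\lesssim\frac1{q-k}+\frac{m_i+1}{m_i^2}+\bar\alpha\lesssim\frac1{q-k}+\bar\alpha .$$

The constant is independent of the problem, the run, $q$ and $N$. Letting $N\to\infty$ and then $q\to\infty$ finishes the proof. $\square$

**Corollary 1** *For the method* (1)–(2) *with the parameters of Section 2, $R_N\to0$ if and only if $\lambda_0L_1\le\lambda$ and $\mu_0L_2\le\mu$.*

*Proof* If both inequalities hold, the step sizes are constant and Theorem 2 applies. Otherwise Theorem 1 applies. $\square$

**Corollary 2** *With the parameters of Section 2 and no restriction on $\lambda_0,\mu_0>0$, we have $r(x^N)\to0$ uniformly in each of the following settings.*

(i) *The method* (1)–(2) *is applied to the problems in $\mathcal P$ with $F_1=0$ or $F_2=0$.*

(ii) *The method* (1) *is applied to all problems in $\mathcal P$, with the rule*

$$(\lambda_{n+1},\mu_{n+1})=\min\Big\{\frac{\hat\lambda_{n+1}}{\lambda_n},\frac{\hat\mu_{n+1}}{\mu_n}\Big\}\,(\lambda_n,\mu_n),\tag{24}$$

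*where $\hat\lambda_{n+1},\hat\mu_{n+1}$ are the values proposed by* (2).

*Proof* In (i), the step size attached to the zero mapping has no effect on the iterates, so it may be redefined to keep the ratio constant. In (ii), the ratio is constant by construction. In both cases the step sizes are $\kappa$-admissible with $\kappa$ as in (17), and Theorem 2 applies with $k=0$. $\square$

**Remark 2** (i) Rule (24) needs no Lipschitz constant and no additional evaluation. The proof of [9, Theorem 1] uses (2) only through admissibility, so its strong convergence conclusion also holds for (24).

(ii) Suppose that $\mu<\mu_0L_2<1$ and $\lambda_0L_1\le\lambda$. Freezing both step sizes gives uniform convergence on $\mathcal P$, by Theorem 2 with $\mu$ replaced by $\mu_0L_2$. Using (2) destroys it, although $\mu_n$ stays in the interval $[\mu/L_2,\mu_0]$, which can be arbitrarily short.

(iii) The failure concerns the last iterate only. For (1)–(2) on $\mathcal P$, estimate (19) gives the usual best-iterate bound

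$$\min_{n\le N}r(x^n)^2\lesssim\frac{1+\sum_{n\le N}\alpha_n}{N+1}.$$

## 5 Conclusion

For monotone Lipschitz problems and a constant coupling parameter, the convergence theorem of [9] has a dimension-free quantitative counterpart for the last-iterate residual exactly when its adaptive rule is inactive on the whole problem class. No choice of anchoring weights tending to zero changes this threshold. The failure needs two nonzero mappings and a drifting ratio of step sizes, and rule (24) removes it. We have not treated nonconstant coupling parameters, or the question of how slowly the residual can decay on a single fixed problem.

## References

[1] Y. Cai, A. Oikonomou, and W. Zheng, *Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities*, arXiv:2204.09228 (2022).

[2] Y. Cai, A. Oikonomou, and W. Zheng, *Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion*, arXiv:2206.05248 (2022).

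[3] Y. Censor, A. Gibali, and S. Reich, *The subgradient extragradient method for solving variational inequalities in Hilbert space*, J. Optim. Theory Appl. **148** (2011), 318–335.

[4] Y. Censor, A. Gibali, and S. Reich, *Algorithms for the split variational inequality problem*, Numer. Algorithms **59** (2012), 301–323.

[5] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[6] N. Golowich, S. Pattathil, C. Daskalakis, and A. Ozdaglar, *Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems*, Proc. COLT, 2020.

[7] E. Gorbunov, N. Loizou, and G. Gidel, *Extragradient method: O(1/K) last-iterate convergence for monotone variational inequalities and connections with cocoercivity*, Proc. AISTATS, 2022; arXiv:2110.04261.

[8] H.S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal. **57** (2004), 35–61.

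[9] P.V. Huy, N.D. Hien, and T.V. Anh, *A strongly convergent modified Halpern subgradient extragradient method for solving the split variational inequality problem*, Vietnam J. Math. **48** (2020), 187–204.

[10] E. Kopecká and V. Müller, *A product of three projections*, Studia Math. **223** (2014), 175–186.

[11] R. Kraikaew and S. Saejung, *Strong convergence of the Halpern subgradient extragradient method for solving variational inequalities in Hilbert spaces*, J. Optim. Theory Appl. **163** (2014), 399–412.

[12] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett. **15** (2021), 405–418.

[13] R.T. Rockafellar, *On the maximality of sums of nonlinear monotone operators*, Trans. Amer. Math. Soc. **149** (1970), 75–88.

[14] L. Shen and F. Kılınç-Karzan, *Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities*, arXiv:2604.07662 (2026).

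[15] M.V. Solodov and B.F. Svaiter, *A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator*, Set-Valued Anal. **7** (1999), 323–345.

[16] J. Yang, H. Liu, and Z. Liu, *Modified subgradient extragradient algorithms for solving monotone variational inequalities*, Optimization **67** (2018), 2247–2258.

[17] T. Yoon and E.K. Ryu, *Accelerated algorithms for smooth convex-concave minimax problems with O(1/k²) rate on squared gradient norm*, Proc. ICML, 2021.
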